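# Sharp lower bounds for the Cheeger constant of reduced bodies in dimension three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ftouhi, Lucardesi and Saracco showed that the product of the minimal width and the Cheeger constant of a convex body exceeds $2$, and that $2$ is optimal. We determine how far this bound improves on reduced bodies, in every dimension $d\ge3$. For $d=3$ the optimal constant is $2+\sqrt\pi$. For all $d\ge4$ it is one and the same smaller number $\kappa\approx3.7514$, the Cheeger constant of a planar hexagon. Neither constant is attained. In the plane we do not find the optimal constant, but we prove that the disk is not a minimizer.

## 1. Introduction

Let $K\subset\mathbb R^d$ be a convex body, that is, a compact convex set with interior points. Its *Cheeger constant* is
$$h(K)=\inf\left\{\frac{P(E)}{|E|}: E\subset K,\ |E|>0\right\},$$
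where $P$ is the perimeter and $|\cdot|$ the Lebesgue measure. Its *minimal width* $w(K)$ is the least distance between two parallel hyperplanes enclosing it. The product $w(K)h(K)$ is invariant under dilations.

In the plane, the maximum of this product is known. Among bodies of constant width it is attained by the Reuleaux triangle, as shown by Henrot and Lucardesi [HL]. Among all convex bodies it is attained by the equilateral triangle, as shown by Ftouhi, Lucardesi and Saracco [FLS, Thm. 3.1]. Other proofs and spectral analogues are given in [Bog]. In the opposite direction, [FLS, Lem. 4.3] states that
$$w(K)h(K)>2 \tag{1.1}$$
in every dimension, and flat cylinders show that $2$ is optimal.

A convex body is *reduced* if every convex body properly contained in it has smaller minimal width. The notion is due to Heil; see the survey [LM]. As observed in [FLS, Rem. 3.2], this is the natural class for problems with a minimal width constraint. It includes both triangles above and all bodies of constant width, while it excludes the flat cylinders. We ask how far (1.1) improves on it. Thus we study
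$$\mu_d=\inf\{w(K)h(K): K\subset\mathbb R^d\text{ is reduced}\}.$$
Among bodies of constant width the minimum is $2d$, attained by the ball, by the isodiametric and isoperimetric inequalities. Hence $2\le\mu_d\le2d$. We know of no earlier work on $\mu_d$. The closest result concerns the area: Lassak conjectured that the disk has the largest area among planar reduced bodies of given width, and Kominers [Kom] recently disproved this.

We prove that
$$\mu_3=2+\sqrt\pi,\qquad \mu_4=\mu_5=\dots=\kappa<2+\sqrt\pi,$$
where $\kappa$ is the least Cheeger constant in an explicit one-parameter family of hexagons. So reducedness improves (1.1) by a definite amount, but the growth in $d$ seen for constant width disappears. For $d=2$ we obtain only $2+\sqrt\pi\le\mu_2<4$.

Section 2 sets the notation and recalls some standard facts. Section 3 states the results and explains the role of the dimension. Section 4 contains the proofs.

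## 2. Notations and definitions

Throughout, $d\ge2$, $B_1$ is the closed unit ball, and $\mathcal R^d$ is the class of reduced bodies in $\mathbb R^d$. For a planar convex body $Q$ we write $Q_{-t}=\{x:x+tB_1\subset Q\}$. We set
$$h_0=2+\sqrt\pi,\qquad t_0=1/h_0=0.26507\ldots,\qquad b=1-2t_0=0.46984\ldots,$$
so that $b^2=\pi t_0^2$.

The Cheeger constant decreases under inclusion and is Hausdorff continuous on convex bodies. Its defining infimum is attained by a convex set, the *Cheeger set* [AC]. We also use four standard facts.

**(F1)** If $Q$ is a planar convex body, then $1/h(Q)$ is the unique solution of $|Q_{-t}|=\pi t^2$ [KL, Thm. 1]. Thus $h(Q)\le\lambda$ if and only if $|Q_{-1/\lambda}|\ge\pi/\lambda^2$, and likewise with strict inequalities.

**(F2)** Let $G=-G$ be a polygon circumscribed about $\frac12B_1$, with exterior angles $\psi_1,\dots,\psi_n$, each occurring twice. Then $|G|=\frac12\sum_i\tan(\psi_i/2)$ and $G_{-t}=(1-2t)G$. By (F1), $h(G)=2+\sqrt{\pi/|G|}$.

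**(F3)** Given a linear subspace, some section $Q$ of $K$ parallel to it, with non-empty relative interior, satisfies $h(Q)\le h(K)$. Indeed, the slices $E_y$ of the Cheeger set satisfy $P(E)\ge\int P(E_y)\,dy$. In particular, orthogonal projections do not increase $h$.

**(F4)** If $A=-A$ is a planar convex set, then among strips of given direction and width, the centered one meets $A$ in the largest area. Indeed, the length of the slices of $A$ is an even function, concave on its support.

**Thickness chords.** The support function of $K-K$ is the directional width of $K$. Hence $w(K)\ge1$ if and only if $B_1\subset K-K$.

Let $w(K)=1$, and let $Z$ be the set of unit vectors in whose direction $K$ has width $1$. Equivalently, $Z=\mathbb S^{d-1}\cap\partial(K-K)$. For $z\in Z$, the body lies in a slab $\{|x\cdot z-\gamma_z|\le\frac12\}$. A *thickness chord* with direction $z$ is a segment $[m-\frac z2,m+\frac z2]\subset K$. The midpoints of these chords form a non-empty compact convex set $M_z\subset\{x\cdot z=\gamma_z\}$. Since every chord lies in every slab,
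$$|m\cdot z'-\gamma_{z'}|\le\frac{1-|z\cdot z'|}{2}\qquad\text{for all }z,z'\in Z,\ m\in M_z. \tag{2.1}$$
We put $Z_0=\{z\in Z:\dim M_z\le d-2\}$.

**The hexagons.** For $\theta\in[\pi/3,\pi/2]$ we abbreviate
$$c=\cos\theta,\qquad s=\sin\theta,\qquad\tau=\tan(\theta/2).$$
Then $s\tau=1-c$ and $\tau^2=\frac{1-c}{1+c}\in[\frac13,1]$. Take unit vectors $u,v\in\mathbb R^2$ with $u\cdot v=c$. In the coordinates $\xi=x\cdot u$, $\eta=x\cdot v$, the area element is $s^{-1}d\xi\,d\eta$. Define
$$R_\theta=\{|\xi|\le\tfrac12,\ |\eta|\le\tfrac12\},\qquad H_\theta=R_\theta\cap\{|\xi-\eta|\le1-c\}.$$
The set $H_\theta$ is a rhombus with its acute corners cut off, and $H_{\pi/2}$ is the unit square. It contains $\frac12B_1$. Its vertices are the points $\pm\frac\tau2u^\perp\pm\frac12u$ and $\pm\frac\tau2v^\perp\pm\frac12v$, where $\perp$ denotes rotation by a right angle.

Since $|u-v|=\sqrt{2-2c}$, moving the sides inwards gives, for $\lambda\ge2$,
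$$F_\theta(\lambda):=s\lambda^2\Big(|(H_\theta)_{-1/\lambda}|-\frac{\pi}{\lambda^2}\Big)=(\lambda-2)^2-\big(c\lambda-2+\sqrt{2-2c}\big)_+^2-\pi s. \tag{2.2}$$
By (F1), $h(H_\theta)$ is the unique zero of $F_\theta$ in $(2,\infty)$. We define
$$\kappa=\min_{\theta\in[\pi/3,\pi/2]}h(H_\theta).$$

## 3. Statement of main results

**Theorem 3.1** (Dimension four and higher). *Let $d\ge4$. Every $K\in\mathcal R^d$ satisfies*
$$w(K)h(K)>\kappa,$$
*and $\kappa$ cannot be replaced by a larger number.*

**Theorem 3.2** (Dimension three). *Every $K\in\mathcal R^3$ satisfies*
$$w(K)h(K)>2+\sqrt\pi,$$
*and $2+\sqrt\pi$ cannot be replaced by a larger number.*

**Remark 3.3.** Lemma 4.5 shows that $h_0-\frac1{40}<\kappa<h_0=3.7724\ldots$. Solving (2.2) numerically gives $\kappa\approx3.7514$, at an angle close to $76^\circ$. The proofs do not use this approximation.

Both theorems rest on a description of reduced bodies by their thickness chords. Lemma 4.2 places any strictly compatible finite family of chords inside a reduced body. With it we build reduced bodies that nearly contain long cylinders, over the square if $d=3$ and over any $H_\theta$ if $d\ge4$. Conversely, a reduced body of width one with $h\le h_0$ projects into some $H_\theta$. This proves Theorem 3.1.

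Dimension three is different because nearly parallel chords with directions in $Z_0$ are then nearly coplanar. A long body therefore cannot have a section that reaches close to all vertices of $H_\theta$. The proof of Theorem 3.2 makes this quantitative.

**Proposition 3.4** (The plane). *One has $2+\sqrt\pi\le\mu_2<4$. In particular, the disk does not minimize $wh$ in $\mathcal R^2$.*

**Remark 3.5.** By the isoperimetric inequality, a planar body with $wh<4$ has area larger than $\pi w^2/4$. So Proposition 3.4 also yields the failure of Lassak's conjecture, first proved in [Kom].

## 4. Proofs of statements

### 4.1. Thickness chords in arbitrary dimension

It is classical that every extreme point of a reduced body is an endpoint of a thickness chord; see [LM]. The usual argument, which cuts off the extreme point, gives slightly more.

**Lemma 4.1.** *Let $K\in\mathcal R^d$ with $w(K)=1$. Then $Z_0$ is compact, and $K$ is the convex hull of the thickness chords with directions in $Z_0$.*

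*Proof.* Let $z\in Z\setminus Z_0$. Take a closed $(d-1)$-ball $D$ in the relative interior of $M_z$, and let $C_z=D+[-\frac z2,\frac z2]\subset K$. This cylinder contains no extreme point of $K$. Every unit vector $z'\ne z$ close to $z$ is interior to $C_z-C_z$. Hence $z$ is isolated in $Z$, and $Z_0$ is compact.

Let $x$ be an extreme point of $K$, and let $K_j$ be the convex hull of $\{y\in K:|y-x|\ge1/j\}$. Then $x\notin K_j$ and $K_j\to K$. As $K$ is reduced, there are unit vectors $z_j\notin K_j-K_j$. Passing to a subsequence, $z_j\to z$. The limit is not interior to $K-K$, so $z\in Z$. If $z\notin Z_0$, then for large $j$ we would have $C_z\subset K_j$ and $z_j\in C_z-C_z$, a contradiction. Thus $z\in Z_0$.

Each $z_j$ is a difference of two points of $K$, one of which must be within $1/j$ of $x$. In the limit, $x$ is an endpoint of a thickness chord with direction $z$. ∎

**Lemma 4.2.** *Let $u_1,\dots,u_N$ be unit vectors and $m_1,\dots,m_N$ points of $\mathbb R^d$ such that $m_i\cdot u_i=0$ and*
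$$|m_i\cdot u_j|<\frac{1-|u_i\cdot u_j|}{2}\qquad\text{for }i\ne j. \tag{4.1}$$
*Then some $K\in\mathcal R^d$ with $w(K)=1$ contains all the segments $[m_i-\frac{u_i}2,m_i+\frac{u_i}2]$.*

*Proof.* Put $a_i=m_i+u_i/2$, and choose $r\ge1$ so that the segments are interior to $rB_1$. Let
$$W=rB_1\cap\bigcap_i\{|x\cdot u_i|\le\tfrac12\},\qquad W_n=W\cap\bigcap_i\,(a_i-nu_i+nB_1),\quad n\ge1.$$
The balls $a_i-nu_i+nB_1$ increase with $n$. Their interiors exhaust $\{x\cdot u_i<\frac12\}$, and they meet $\{x\cdot u_i=\frac12\}$ only at $a_i$.

We claim that each unit vector $z$ has a neighborhood in $\mathbb S^{d-1}$ contained in $W_n-W_n$ for some $n$. If $z\neq\pm u_i$ for all $i$, the points $\pm z/2$ are interior to $W$, hence to some $W_n$, and the claim follows. By symmetry it remains to consider $z=u_i$. For unit vectors $z'$ close to $u_i$, the points $a_i$ and $a_i-z'$ lie in the $i$-th slab and in the $i$-th ball. By (4.1), for large $n$ all the other constraints hold strictly at $a_i$ and at $a_i-u_i$. So $a_i,a_i-z'\in W_n$, which proves the claim.

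By compactness, $w(W_n)=1$ for some $n$. Containing a unit segment in every direction is preserved under intersections of chains of compact convex sets. By Zorn's lemma, $W_n$ therefore contains a reduced body $K$ with $w(K)=1$. This body contains a unit segment parallel to $u_i$. One endpoint lies on $\{x\cdot u_i=\frac12\}$, so it is $a_i$, and the other is $a_i-u_i$. ∎

### 4.2. The examples

**Proposition 4.3.** *One has $\mu_d\le\kappa$ for $d\ge4$, as well as $\mu_3\le h_0$ and $\mu_2<4$.*

*Proof.* Fix $\lambda\in(0,1)$ and $\ell>0$.

*The case $d\ge4$.* Place $H_\theta$ in the plane spanned by $e_1,e_2$. Consider two families of segments, where each segment has its own small angle $\varepsilon_i$ and these angles are distinct:

- midpoints $\pm\frac{\lambda\tau}2u^\perp,\ \ell e_4,\dots,\ell e_d$, with directions $u\cos\varepsilon_i+e_3\sin\varepsilon_i$;
- midpoints $\pm\frac{\lambda\tau}2v^\perp,\ \ell e_3$, with directions $v\cos\varepsilon_i+e_4\sin\varepsilon_i$.

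Within a family, every midpoint is orthogonal to every direction, so (4.1) holds. For segments in different families, let the angles tend to $0$. The left side of (4.1) tends to at most $\lambda\tau s/2=\lambda(1-c)/2$, and the right side to $(1-c)/2$. So Lemma 4.2 applies for small angles.

Now send the angles to $0$, and then $\lambda$ to $1$. The convex hull of the segments converges to a body containing $H_\theta$ and $\ell e_3,\dots,\ell e_d$. This body contains $(1-\varepsilon)H_\theta\times\varepsilon\ell\Delta$ for all $\varepsilon\in(0,1)$, where $\Delta$ is the simplex with vertices $0,e_3,\dots,e_d$. Testing with a product of Cheeger sets gives
$$\mu_d\le\frac{h(H_\theta)}{1-\varepsilon}+\frac{h(\Delta)}{\varepsilon\ell}.$$
Let $\ell\to\infty$, then $\varepsilon\to0$, and minimize over $\theta$.

*The case $d=3$.* Take two segments with midpoints $\pm\frac\lambda2e_2$ and directions $e_1\cos\varepsilon_i+e_3\sin\varepsilon_i$. Take a third with midpoint $\ell e_3$ and direction $e_2$. Condition (4.1) holds for small distinct angles. In the limit, the first two segments span the unit square. The same argument gives $\mu_3\le h(H_{\pi/2})=h_0$.

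*The case $d=2$.* Let $\psi=\pi/n$ and, for $k=0,\dots,n-1$, put
$$u_k=(\cos k\psi,\sin k\psi),\qquad m_k=\tfrac\lambda2\tan(\psi/2)\,u_k^\perp.$$
Condition (4.1) holds because $(1-|\cos j\psi|)/\sin j\psi\ge\tan(\psi/2)$ for $0<j<n$. As $\lambda\to1$, the endpoints tend to all but one of the vertices of a regular $2n$-gon $G$ circumscribed about $\frac12B_1$. Let $G'$ be the convex hull of these $2n-1$ vertices, so that $\mu_2\le h(G')$.

The set $G'_{-1/4}$ is obtained from $\frac12G$ by cutting along one line, at distance $\frac14-O(\psi^2)$ from the origin. The circumradius of $\frac12G$ is $\frac14+O(\psi^2)$, so the removed area is $O(\psi^3)$. Hence
$$|G'_{-1/4}|=\frac n8\tan\frac\psi2-O(\psi^3)\ge\frac\pi{16}+\frac{\pi\psi^2}{192}-O(\psi^3).$$
For large $n$, (F1) gives $h(G')<4$. ∎

### 4.3. Estimates for cylinders and hexagons

Pratelli and Saracco [PS, Thm. 2.1] proved that the Cheeger constant of a cylinder of height $\ell\ge1$ exceeds that of its base by a term of order $1/\ell$. We need an explicit constant, which we also obtain by slicing.

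**Lemma 4.4.** *Let $K\subset Q\times\mathbb R$ be a convex body in $\mathbb R^3$, where $Q$ is a planar convex body. If the vertical chords of $K$ have length at most $\ell$, then*
$$h(K)\ge h(Q)+\frac{16\pi}{3|Q|h(Q)^2}\cdot\frac1\ell.$$
*In particular, $h(K)\ge h(Q)+1/\ell$ if $Q=R_\theta$ or $Q=H_\theta$, with $\theta\in[\pi/3,\pi/2]$.*

*Proof.* By Steiner symmetrization, $h(K)\ge h(Q\times[-\frac\ell2,\frac\ell2])$. Let $E$ be the convex Cheeger set of this cylinder. Let $V(y)$ and $p(y)$, for $y\in[y_0,y_1]$, be the area and perimeter of its horizontal sections. The coarea formula and Minkowski's integral inequality give
$$P(E)\ge V(y_0)+V(y_1)+\int_{y_0}^{y_1}\sqrt{p^2+(V')^2}\,dy.$$
Set $V_0=4\pi/h(Q)^2$. The isoperimetric inequality gives $V_0\le|Q|$, and we have $p\ge\max\{h(Q)V,2\sqrt{\pi V}\}$. With $a=\min\{1,\sqrt{V/V_0}\}$, it follows that
$$\sqrt{p^2+(V')^2}\ge ap+\sqrt{1-a^2}\,|V'|\ge h(Q)V+|(\Gamma\circ V)'|,$$
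where $\Gamma(V)=\int_0^V\sqrt{(1-r/V_0)_+}\,dr$. Since $\Gamma(V)\le V$, we obtain
$$P(E)\ge h(Q)|E|+2\Gamma(\max V).$$
The function $\Gamma$ is concave, with $\Gamma(0)=0$ and $\Gamma(|Q|)=2V_0/3$. Also $|E|/\ell\le\max V\le|Q|$. Thus $\Gamma(\max V)\ge2V_0|E|/(3|Q|\ell)$, which is the first claim.

For the second, $|R_\theta|h(R_\theta)^2=(2/\sqrt s+\sqrt\pi)^2<16$ by (F2). Moreover $|H_\theta|=s\le1$ and $h(H_\theta)\le h(\frac12B_1)=4$. ∎

**Lemma 4.5.** *If $h(H_\theta)\le h_0$, then*
$$c<0.36,\qquad 1-s\le0.518\,c^2,\qquad F_\theta(h_0)<0.138-\frac c4. \tag{4.2}$$
*Moreover, $h_0-\frac1{40}<\kappa<h_0$.*

*Proof.* We have $F_\theta(h_0)=\pi(1-s)-g(c)_+^2$, where $g(c)=h_0c-2+\sqrt{2-2c}$ is concave. Since $g(0)<0$, we get $F_\theta(h_0)>0$ for small $c>0$. Hence $\kappa<h_0$.

Assume now that $h(H_\theta)\le h_0$, that is, $F_\theta(h_0)\ge0$. We use the identity $1-s=c^2/(1+s)$ and the values
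$$g(0.19)>-0.011,\qquad g(0.36)>0.489,\qquad g(0.5)>0.88.$$
For $c\in[0.36,0.5]$, concavity gives $g(c)>1.3c$, while $\pi(1-s)<1.69c^2$. This would make $F_\theta(h_0)$ negative. So $c<0.36$, and then $1/(1+s)<0.518$.

Concavity also gives $g(c)\ge2.94c-0.57$ on $[0.19,0.36]$, and the right side is negative for $c<0.19$. Therefore
$$F_\theta(h_0)\le1.63c^2-(2.94c-0.57)_+^2.$$
Maximizing in $c$, we find for every $k\ge0$ that
$$F_\theta(h_0)+kc\le\frac{(1.6758+k/2)^2}{7.0136}-0.3249.$$
The choice $k=\frac14$ completes the proof of (4.2), and $k=0$ gives $F_\theta(h_0)<0.076$.

Finally, $c\lambda-2+\sqrt{2-2c}\le c(\lambda-2)$, because $2-2c\ge1$. Hence $F_\theta'(\lambda)\ge2(\lambda-2)(1-c^2)>3.04$ on $[h_0-\frac1{40},h_0]$. It follows that $F_\theta(h_0-\frac1{40})<0$, that is, $h(H_\theta)>h_0-\frac1{40}$. ∎

### 4.4. Proof of Theorem 3.1

Let $K\in\mathcal R^d$ with $w(K)=1$, in any dimension $d\ge2$. By Lemma 4.1 we may choose $u,v\in Z_0$ such that
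$$u\cdot v=c:=\min\{|z\cdot z'|:z,z'\in Z_0\}.$$
We have $c<1$, since otherwise $K=M_u+[-\frac u2,\frac u2]$ would have empty interior. Write $c=\cos\theta$ with $\theta\in(0,\pi/2]$, and let $U$ be the plane spanned by $u,v$. Translate $K$ so that $\gamma_u=\gamma_v=0$, and put
$$Z_+=\{z\in Z_0:z\cdot u\ge c,\ z\cdot v\ge c\}.$$

**Proposition 4.6.** *If $h(K)\le h_0$, then $\theta\ge\pi/3$ and the projection of $K$ onto $U$ lies in $H_\theta$. If in addition $c>0$, then $Z_0=Z_+\cup(-Z_+)$.*

*Proof.* The case $c=0$ is immediate, so let $c>0$.

*Step 1: $Z_0=Z_+\cup(-Z_+)$.* If this fails, the definition of $c$ provides $z\in Z_0$ with $z\cdot u\ge c$ and $z\cdot v\le-c$. Write its projection onto $U$ as $\rho\hat z$, with $|\hat z|=1$ and $0<\rho\le1$. The vector $\hat z$ makes an angle at most $\theta$ with each of $u$ and $-v$. These two angles add up to $\pi-\theta$, so $\theta\ge\pi/3$.

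Consider the hexagon $G=R_\theta\cap\{|x\cdot\hat z|\le\frac12\}$. By (F2) and the convexity of the tangent, its area is largest when the two angles are $\theta$ and $\pi-2\theta$. Hence
$$|G|\le\tau+\frac{c}{2s}=\frac{1-c/2}{s}.$$
For $c\le\frac12$ we have $s\ge1-0.27c$. Thus $1/|G|\ge1+0.23c\ge(1+c/10)^2$, and $h(G)\ge h_0+c/6$.

Each section of $K$ parallel to $U$ lies in the intersection of $\rho^{-1}R_\theta$ with a strip of width $1/\rho$ and normal $\hat z$. By (F4), (F1) and (F3),
$$h(K)\ge\rho\,h(G)\ge\rho\,(h_0+c/6). \tag{4.3}$$

Let $\zeta=\sqrt{1-\rho^2}$. If $\zeta>0$, project $K$ onto the span of $u,v,z$. The chords of this projection orthogonal to $U$ have length at most $1/\zeta$. Lemma 4.4 gives $h_0\ge h(R_\theta)+\zeta$, so
$$\zeta\le\sqrt\pi\,(1-\sqrt s)=\frac{\sqrt\pi\,c^2}{(1+s)(1+\sqrt s)}\le\frac{c^2}2.$$
This also holds if $\zeta=0$. Hence $\rho\ge1-\zeta^2\ge1-c/32$. Now (4.3) yields $h(K)\ge h_0+c/6-c/8>h_0$, a contradiction.

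*Step 2: the projection.* Let $x$ lie on a thickness chord with direction $z\in Z_+$, and put $p=z\cdot u$, $q=z\cdot v$. By (2.1),
$$|x\cdot(u-v)|\le\frac{1-p}2+\frac{1-q}2+\frac{|p-q|}2=1-\min\{p,q\}\le1-c.$$
By Lemma 4.1 and Step 1, the bound $|x\cdot(u-v)|\le1-c$ holds on all of $K$. The width of $K$ in the direction of $u-v$ is therefore at most $2\sin(\theta/2)$. This forces $\theta\ge\pi/3$, and the projection lies in $H_\theta$. ∎

*Proof of Theorem 3.1.* Scale so that $w(K)=1$. Since $\kappa<h_0$, we may assume $h(K)\le h_0$. Project $K$ onto a three-dimensional subspace containing $U$. Then (F3), Proposition 4.6 and Lemma 4.4 give $h(K)>h(H_\theta)\ge\kappa$. Optimality follows from Proposition 4.3. ∎

### 4.5. Proof of Theorem 3.2

Optimality again follows from Proposition 4.3. Suppose, for a contradiction, that $K\in\mathcal R^3$ has $w(K)=1$ and $h(K)\le h_0$. We keep the notation of Section 4.4, with coordinates in which $u=e_1$ and $v=(c,s,0)$. By (F3) and Proposition 4.6, after a vertical translation the section $Q=K\cap\{x_3=0\}$ satisfies
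$$Q\subset H_\theta,\qquad|Q_{-t_0}|\ge\pi t_0^2=b^2. \tag{4.4}$$

Let $\ell$ be the length of a longest vertical chord of $K$. Lemma 4.4 gives $h(H_\theta)+1/\ell\le h_0$. Hence $c>0$, the bounds (4.2) hold, and $\ell>40$ by Lemma 4.5. Since $K$ has width $1$ in each direction of $Z$,
$$|z_3|\le\delta:=\tfrac1{40}\qquad\text{for all }z\in Z.$$
Each $z\in Z_+$ has the form $(\rho\cos\varphi,\rho\sin\varphi,z_3)$, with $\varphi\in[0,\theta]$ and $1\le1/\rho<1.0004$.

*Step 1: the directions form two clusters.* We show that $Z_+=Z_u\cup Z_v$, where
$$Z_u=\Big\{z\in Z_+:\tan\frac\varphi2\le\frac\tau7\Big\},\qquad Z_v=\Big\{z\in Z_+:\tan\frac{\theta-\varphi}2\le\frac\tau7\Big\}.$$
Suppose $z\in Z_+$ belongs to neither set. The set $Q_{-t_0}$ lies in $(H_\theta)_{-t_0}$ and in a strip of width $b+0.0004$ with normal $(\cos\varphi,\sin\varphi)$. To bound its area from above, we may center the strip, by (F4).

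The centered strip of width $b$ cuts two triangles from the obtuse corners of $bR_\theta$. They do not meet the pieces removed at the acute corners to form $(H_\theta)_{-t_0}$, because all these pieces lie in different components of $bR_\theta\setminus\frac b2B_1$. By (F2), the two triangles have total area
$$\frac{b^2}2\Big(\tau-\tan\frac\varphi2-\tan\frac{\theta-\varphi}2\Big)\ge\frac{3b^2\tau^3}{7(7+\tau^2)}=\frac{3b^2(1-c)^2}{7s(8+6c)}.$$
Here we used that the left side is concave in $\varphi$ and symmetric about $\theta/2$, and we evaluated it at $\tan(\varphi/2)=\tau/7$.

The bases of the triangles have length at most $b/2$. So widening the strip by $0.0004$ restores an area of at most $0.0002\,b$. Multiplying by $sh_0^2$, we deduce from (4.4) and (2.2) that
$$0\le F_\theta(h_0)-\frac{3\pi}7\cdot\frac{(1-c)^2}{8+6c}+0.002.$$
The subtracted term is at least $0.14-c/4$, because $3\pi/7>1.34$ and
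$$1.34(1-c)^2-(0.14-c/4)(8+6c)=0.22-1.52c+2.84c^2>0.$$
This contradicts (4.2).

For later use, note that every $z\in Z_u$ satisfies
$$0\le\frac{z_2}{1+z_1}\le\frac\tau7,\qquad1-z_1\le\frac{z_2^2}{1+z_1}+z_3^2. \tag{4.5}$$

*Step 2: the midpoints of one cluster lie in a thin strip.* Let $L$ be the maximum of $|m_3|$ over $m\in M_z$, $z\in Z_+$. By Lemma 4.1, $2L+\delta\ge\ell$, so $L>19$. The roles of $u$ and $v$ have been symmetric so far. Exchanging them and changing coordinates if necessary, we may assume that $m_3=L$ for some midpoint with direction in $Z_u$.

Let $S\subset\mathbb R^2$ be the convex hull of the points
$$(X,Y)=(m_2/\tau,\ m_3/L),\qquad m\in M_z,\ z\in Z_u.$$
It contains a point $p_0=(X_0,1)$. For such $m$ and $z$ we have $sm_2=m\cdot v-c\,m\cdot u$. Thus (2.1) and (4.5) give
$$2s|m_2|\le1-z\cdot v+c(1-z_1)=1-c+2c(1-z_1)-sz_2\le1-c+\delta^2.$$
Since $s\tau=1-c$, it follows that
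$$|X|\le0.501\quad\text{on }S. \tag{4.6}$$

We claim that there is a non-zero linear function $f=\alpha X+\beta Y$, with $\alpha\ge0$, such that
$$\max_Sf-\min_Sf\le\frac\alpha6+\frac{|\beta|}{100}. \tag{4.7}$$
If $Z_u=\{u\}$, this holds because $\dim M_u\le1$. Otherwise, let $n=(n_1,n_2,n_3)\in Z_u$ have the smallest first coordinate, and put $\alpha=\tau n_2$, $\beta=Ln_3$. Let $z\in Z_u$ and $m\in M_z$. Applying (2.1) with $z'=n$ and with $z'=u$, we get
$$\begin{aligned}2|n_2m_2+n_3m_3-\gamma_n|&\le1-z\cdot n+n_1(1-z_1)\\&=1-n_1+2n_1(1-z_1)-z_2n_2-z_3n_3\\&\le1-n_1+z_2(z_2-n_2)+z_3^2-z_3n_3.\end{aligned}$$
The last line uses $2n_1(1-z_1)\le1-z_1^2=z_2^2+z_3^2$.

By the choice of $n$, we have $z_2^2+z_3^2\le n_2^2+n_3^2$. Hence $z_2(z_2-n_2)\le n_3^2$ and $z_3^2\le\min\{\delta,n_2\}^2+n_3^2$. Together with (4.5), this yields
$$\max_Sf-\min_Sf\le\frac{n_2^2}{1+n_1}+\min\{\delta,n_2\}^2+4\delta|n_3|.$$
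The last term is at most $|\beta|/100$. If $n_2\le\tau/12$, the first two terms add up to at most $2n_2^2\le\alpha/6$. If $n_2>\tau/12$, then $\alpha>\frac1{36}>42\delta^2$, and they add up to at most $\alpha/7+\alpha/42=\alpha/6$. This proves (4.7).

*Step 3: the section reaches far towards both acute corners.* Define on $\mathbb R^3$ the affine function
$$e(x)=\frac{x\cdot(u-cv)-(1-c)/2}{c(1-c)}.$$
We claim that
$$\max_{x\in Q}e(x)>0.61\qquad\text{and}\qquad\max_{x\in Q}e(-x)>0.61. \tag{4.8}$$
Suppose that $e\le0.61$ on $Q$. Since $|u-cv|=s$, the set $Q_{-t_0}$ lies in the square $|\xi|,|\eta|\le b/2$ and in the half-plane
$$\xi-c\eta\le\frac{1-c}2+0.61c(1-c)-t_0s.$$
The corner $(\xi,\eta)=(\frac b2,-\frac b2)$ violates this inequality by
$$c-t_0(c+1-s)-0.61c(1-c)\ge c\,(0.124+0.47c)\ge0.48\,c^{3/2},$$
by (4.2) and the arithmetic–geometric mean inequality. So the half-plane removes from the square at least a right triangle with legs $0.48c^{3/2}$ and $0.48c^{1/2}$, both shorter than $b$. Therefore
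$$s|Q_{-t_0}|\le b^2-0.115c^2<b^2(1-0.518c^2)\le b^2s,$$
against (4.4). The same argument applies to $-Q$, and (4.8) follows.

*Step 4: conclusion.* Consider a thickness chord with midpoint $m$ and direction $z\in Z_+$. Since $z\cdot(u-cv)\ge0$, the maximum of $e$ on it is attained at $a=m+z/2$. This endpoint satisfies
$$a\cdot u\le\tfrac12,\qquad a_2\ge m_2,\qquad a\cdot v\ge z\cdot v-\tfrac12.$$
Using $u-cv=(s^2,-cs,0)$, we obtain the two bounds
$$e(a)\le\frac12-\frac{m_2}\tau,\qquad e(a)\le\frac{1-z\cdot v}{1-c}. \tag{4.9}$$
If $z\in Z_v$, then $1-z\cdot v\le\delta^2+2\tau^2/49$. Since $\tau^2\le1-c$ and $c<0.36$, the second bound gives $e(a)\le0.042$.

Take $x\in Q$ with $e(x)>0.61$. By Lemma 4.1 and Step 1, $x$ is a convex combination of points on chords with directions in $Z_u\cup Z_v$. Let $\omega$ be the total weight given to $Z_u$; it is positive because $e(x)>0.042$. Let $p_-=(X_-,Y_-)\in S$ correspond to the weighted average of the midpoints of those chords. By (4.9), and because $x_3=0$,
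$$0.61<\omega\big(\tfrac12-X_-\big)+0.042(1-\omega),\qquad\omega|Y_-|\le1-\omega+\frac\delta{2L}.$$
With $r=(1-\omega)/\omega$, these imply $\frac12-X_->0.61+0.568r$ and $|Y_-|\le r+0.001(1+r)$. Hence
$$X_-<-0.109-0.567|Y_-|.$$
The same argument for $-K$ gives $p_+=(X_+,Y_+)\in S$ with
$$X_+>0.109+0.567|Y_+|.$$
By (4.6), $|Y_\pm|<0.7$.

Put $\sigma=|\beta|-0.567\alpha$. The right side of (4.7) is at most $0.173\alpha+0.01\sigma$. There are three cases.

- If $\sigma\le0$, then $\alpha>0$ and $f(p_+)-f(p_-)\ge0.218\alpha$.
- If $\sigma>0$ and $\beta>0$, then
$$f(p_0)-f(p_-)\ge\beta-0.501\alpha+0.109\alpha-\sigma|Y_-|\ge0.175\alpha+0.3\sigma.$$
- If $\sigma>0$ and $\beta<0$, then in the same way $f(p_+)-f(p_0)\ge0.175\alpha+0.3\sigma$.

Each case contradicts (4.7). ∎

### 4.6. Proof of Proposition 3.4

The bound $\mu_2<4$ is part of Proposition 4.3. Suppose that $K\in\mathcal R^2$ has $w(K)=1$ and $h(K)<h_0$. By Proposition 4.6, $K\subset H_\theta$. Hence $c>0$, and (4.2) and (4.4) hold with $Q=K$.

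We repeat Section 4.5 without the third coordinate. Steps 1 and 3 are unchanged. The set $S$ is now an interval of the $X$-axis. It is a point if $Z_u=\{u\}$, and otherwise the computation in Step 2 shows that its length is at most $1/6$. On the other hand, (4.8) and (4.9) give points of $S$ with $X<-0.11$ and with $X>0.11$. This is a contradiction. ∎

## References

[AC] F. Alter and V. Caselles, *Uniqueness of the Cheeger set of a convex body*, Nonlinear Anal. 70 (2009), 32–44.

[Bog] B. Bogosel, *Shape optimization under minimal width and constant width constraints*, arXiv:2610.36382.

[FLS] I. Ftouhi, I. Lucardesi and G. Saracco, *A reverse isoperimetric inequality for the Cheeger constant under width constraint*, Commun. Contemp. Math., doi:10.1142/S0219199725501032; arXiv:2504.18848.

[HL] A. Henrot and I. Lucardesi, *A Blaschke–Lebesgue theorem for the Cheeger constant*, Commun. Contemp. Math. 26 (2024).

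[KL] B. Kawohl and T. Lachand-Robert, *Characterization of Cheeger sets for convex subsets of the plane*, Pacific J. Math. 225 (2006), 103–118.

[Kom] S. D. Kominers, *A reduced planar body with area greater than $\pi\Delta^2/4$*, arXiv:2606.28612.

[LM] M. Lassak and H. Martini, *Reduced convex bodies in Euclidean space—a survey*, Expo. Math. 29 (2011), 204–219.

[PS] A. Pratelli and G. Saracco, *Cylindrical estimates for the Cheeger constant and applications*, arXiv:2402.09864.
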